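\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{{\bf R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ve}{\varepsilon}
\newcommand{\prox}{{\rm prox}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Efficiency of composite minimization\\ without smoothing or acceleration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Drusvyatskiy and Paquette proved that $\widetilde{\mathcal O}(\ve^{-3})$ first-order operations suffice to find a point where the prox-gradient of $g+h\circ c$ has norm at most $\ve$. Here $g$ is convex, $h$ is convex and Lipschitz, and $c$ is smooth. We give a self-contained proof, with no logarithmic factor, that consists of two telescoping sums. It uses no smoothing, fast-gradient method, or conjugate function: the ordinary $\mathcal O(1/K)$ rate of a constant-step primal-dual iteration is enough. With one further variance estimate, the argument gives the bound $\mathcal O(\sqrt m/\ve^3)$ for an average of $m$ composite functions. We also shorten the comparison of the prox-gradient with the gradient of the Moreau envelope.
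\end{abstract}

\noindent\textbf{Key words.} Composite minimization, prox-linear method, primal-dual methods, inexactness, complexity, finite sums

\smallskip
\noindent\textbf{AMS Subject Classification.} \textit{Primary} 90C26, 90C60; \textit{Secondary} 90C06, 90C25.

\section{Introduction}

This paper is about the cost of solving {\em composite problems}
\begin{equation}\label{eqn:prob}
\min_x~F(x):=g(x)+h(c(x)),
\end{equation}
in which $g$ is closed and convex, $h$ is convex and $L$-Lipschitz, and the map $c$ has a $\beta$-Lipschitz Jacobian. Exact penalties, robust nonlinear regression, and phase retrieval all take this form. The standard tool is the {\em prox-linear method} \cite{burke,LW,DL}. Writing $\mu:=L\beta$, it moves from a point $x$ to
\begin{equation}\label{eqn:sub}
S(x):=\argmin_z\Big\{g(z)+h\big(c(x)+\nabla c(x)(z-x)\big)+\tfrac{\mu}{2}\|z-x\|^2\Big\},
\end{equation}
and it measures stationarity by the {\em prox-gradient} $\G(x):=\mu(x-S(x))$.

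The point $S(x)$ must usually be approximated, so one counts {\em basic operations}: evaluations of $c$, products with $\nabla c(x)$ or its adjoint, and proximal maps of $g$ and $h$. Set $\Delta:=F(x_0)-\inf F$, and let $\|\nabla c\|$ bound the operator norm of the Jacobian along the iterates. The main result of Drusvyatskiy and Paquette \cite{DP} is that a point with $\|\G(x)\|\le\ve$ can be found in
\begin{equation}\label{eqn:DP}
\widetilde{\mathcal O}\left(\frac{L^2\beta\|\nabla c\|\,\Delta}{\ve^3}\right)
\end{equation}
basic operations, where the tilde suppresses logarithms. Our aim is an elementary proof of this result and of two companion results from the same paper.

\begin{enumerate}
\item {\bf (Complexity of first-order methods)}
There are two proofs of \eqref{eqn:DP} in \cite{DP}. The first \cite[Section 6]{DP} smooths $h$, invokes the linear rate of Nesterov's fast-gradient method \cite{nest} on the smoothed subproblems, and compares the prox-gradients of the smoothed and original problems. The second \cite[Appendix C]{DP}, the shortest earlier proof known to us, passes to the Fenchel dual of \eqref{eqn:sub} and invokes Tseng's theorem \cite{tseng} on recovering primal solutions from an accelerated dual method. It has no logarithm, and as stated it uses an estimate of $\Delta$. Bounds of order $\ve^{-3}$ for the related nonconvex-concave minimax problems likewise rest on accelerated inner solvers \cite{TJNO,zhao,PZL}, or on dual regularization and momentum \cite{ZXS}.

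We show that acceleration can be left out altogether. After $K$ iterations from $x$ with a constant step $\tau$, the plain primal-dual method of Chambolle and Pock \cite{CP} solves \eqref{eqn:sub} up to the functional error
$$\frac{\|S(x)-x\|^2}{2\tau K}+\frac{\tau L^2\|\nabla c\|^2}{2K}.$$
This rate looks too slow, since one wants an error of order $\ve^2$ after $K\sim1/\ve$ iterations. However, {\em the first term need not be small}. An exact prox-linear step lowers $F$ by at least $\frac\mu2\|S(x)-x\|^2$, and this decrease absorbs the first term already when $\tau=4/(\mu K)$. For so short a step, the second term is of order $1/K^2$. This proves \eqref{eqn:DP} with no logarithm and no knowledge of $\Delta$ (Theorem~\ref{thm:main}).

The iteration and its $\mathcal O(1/K)$ rate are classical, and its accelerated variant has been applied to prox-linear subproblems in \cite[Appendix E]{TPN}. Our contribution is the observation that the unaccelerated rate suffices, which we have not seen elsewhere. We derive that rate directly from two subgradient inequalities, so no convergence theorem is imported.

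\item {\bf (Complexity of finite-sum problems)}
For an average of $m$ composite functions, \cite[Section 7]{DP} obtains the bound $\widetilde{\mathcal O}(m/\ve^2+\sqrt m/\ve^3)$ from smoothing and the analysis of Katyusha \cite{kat}. We instead update one random dual coordinate at a time, as in \cite{AFC,ACW}. The deterministic proof carries over and gives $\mathcal O(\sqrt m/\ve^3)$, with neither the logarithm nor the term $m/\ve^2$ (Theorem~\ref{thm:sum}).

\item {\bf (Prox-gradient and the Moreau envelope)}
The use of $\|\G(x)\|$ as a stationarity measure is justified in \cite[Theorem 4.5]{DP} by a two-sided comparison with the gradient of the Moreau envelope of $F$. Each side is proved there by applying a variational principle to its own auxiliary function. We read off both sides, with the same constants, from one inequality along a line segment (Theorem~\ref{thm:moreau}).
\end{enumerate}
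We do not revisit the inertial method of \cite{DP} or its estimates for smooth $h$.

Sections~\ref{sec:not} and~\ref{sec:class} fix the notation and assumptions. Section~\ref{sec:moreau} treats the Moreau envelope and is not used afterwards. The main proof occupies Section~\ref{sec:outer}, on the outer loop, and Section~\ref{sec:total}, on the inner loop. Section~\ref{sec:sum} deals with finite sums.

\section{Notation}\label{sec:not}
Vector norms are Euclidean. A linear map $A$ has adjoint $A^*$ and operator norm $\|A\|_{\rm op}$. The {\em Moreau envelope} and {\em proximal map} of a function $f$, with parameter $\tau>0$, are
$$f_\tau(u):=\inf_z\big\{f(z)+\tfrac1{2\tau}\|z-u\|^2\big\},\qquad \prox_{\tau f}(u):=\argmin_z\big\{f(z)+\tfrac1{2\tau}\|z-u\|^2\big\}.$$
Let $f$ be proper, closed, and convex, with subdifferential $\partial f$. Then
\begin{equation}\label{eqn:prox}
z=\prox_{\tau f}(u)\quad\Longleftrightarrow\quad \tau^{-1}(u-z)\in\partial f(z).
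\end{equation}
If $f$ is {\em $\alpha$-strongly convex}, meaning that $\alpha>0$ and $f-\frac\alpha2\|\cdot\|^2$ is convex, then it has a unique minimizer $z^*$, and
\begin{equation}\label{eqn:growth}
f(z)\ge f(z^*)+\tfrac\alpha2\|z-z^*\|^2\qquad\text{for all }z.
\end{equation}

\section{The composite problem class}\label{sec:class}
Our assumptions on \eqref{eqn:prob} are those of \cite{DP}. For some $L,\beta>0$:
\begin{enumerate}
\item the function $g\colon\R^d\to\R\cup\{+\infty\}$ is proper, closed, and convex;
\item the function $h\colon\R^m\to\R$ is convex and $L$-Lipschitz;
\item the map $c\colon\R^d\to\R^m$ is differentiable, and $\nabla c$ is $\beta$-Lipschitz in the operator norm.
\end{enumerate}
Recall that $\mu=L\beta$. For $t>0$, put
\begin{align*}
F(z;x)&:=g(z)+h\big(c(x)+\nabla c(x)(z-x)\big),& S_t(x)&:=\argmin_z P_t(z;x),\\
P_t(z;x)&:=F(z;x)+\tfrac1{2t}\|z-x\|^2,& \G_t(x)&:=t^{-1}(x-S_t(x)).
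\end{align*}
The function $P_t(\cdot;x)$ is $t^{-1}$-strongly convex. When $t=1/\mu$ we write simply $P$, $S$, and $\G$. The following standard estimate is the only place where smoothness of $c$ enters.

\begin{lemma}[Model error]\label{lem:model}
For all $x,z\in\R^d$,
$$F(z;x)-\tfrac\mu2\|z-x\|^2\le F(z)\le F(z;x)+\tfrac\mu2\|z-x\|^2=P(z;x).$$
\end{lemma}
\begin{proof}
The vector $c(z)-c(x)-\nabla c(x)(z-x)=\int_0^1\big(\nabla c(x+s(z-x))-\nabla c(x)\big)(z-x)\,ds$ has norm at most $\frac\beta2\|z-x\|^2$, and $h$ is $L$-Lipschitz.
\end{proof}

\section{Prox-gradient size and the Moreau envelope}\label{sec:moreau}
Fix $t>0$, and set $\theta:=\mu t$ and $\nu:=t/(1+\theta)$, so that $\nu^{-1}=\mu+t^{-1}$. We first recall why $F_\nu$ is smooth. By Lemma~\ref{lem:model}, the function
$$f(z):=F(z)+\tfrac\mu2\|z\|^2=\sup_y\big\{F(z;y)+\mu\ip{y,z}-\tfrac\mu2\|y\|^2\big\}$$
is closed and convex. Completing the square gives $F_\nu(x)=f_t(tx/\nu)-\frac{\theta}{2\nu}\|x\|^2$ and $\prox_{\nu F}(x)=\prox_{tf}(tx/\nu)$. Moreau's formula $\nabla f_t(u)=t^{-1}(u-\prox_{tf}(u))$ for proper closed convex functions \cite[Theorem 31.5]{rock} therefore yields
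\begin{equation}\label{eqn:envgrad}
\nabla F_\nu(x)=\nu^{-1}\big(x-\prox_{\nu F}(x)\big).
\end{equation}

\begin{theorem}[Comparison of stationarity measures]\label{thm:moreau}
For every $x\in\R^d$,
$$\frac{\|\nabla F_\nu(x)\|}{(1+\theta)(1+\sqrt\theta)}\le\|\G_t(x)\|\le\frac{1+2\theta}{1+\theta}\left(1+\sqrt{\frac{\theta}{1+\theta}}\right)\|\nabla F_\nu(x)\|.$$
\end{theorem}
\begin{proof}
The functions $R:=P_t(\cdot;x)$ and $Q:=F+\frac1{2\nu}\|\cdot-x\|^2$ are $t^{-1}$-strongly convex, with minimizers $\bar x:=S_t(x)$ and $\hat x:=\prox_{\nu F}(x)$. Lemma~\ref{lem:model} says that $R\le Q\le R+\mu\|\cdot-x\|^2$. Put $\delta:=\|\bar x-\hat x\|$ and $z_s:=\hat x+s(\bar x-\hat x)$ for $s\in[0,1]$. Strong convexity gives
\begin{align*}
Q(z_s)&\ge Q(\hat x)+\tfrac{s^2}{2t}\delta^2\ge R(\hat x)+\tfrac{s^2}{2t}\delta^2,\\
R(z_s)&\le(1-s)R(\hat x)+sR(\bar x)-\tfrac{s(1-s)}{2t}\delta^2\le R(\hat x)-\tfrac{s(2-s)}{2t}\delta^2 .
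\end{align*}
Subtracting, we obtain
\begin{equation}\label{eqn:segment}
s\,\delta^2\le\theta\,\|z_s-x\|^2\qquad\text{for all }s\in[0,1].
\end{equation}
The choice $s=1$ gives $\|\hat x-x\|\le\|\bar x-x\|+\delta\le(1+\sqrt\theta)\|\bar x-x\|$.

Next define $s$ by $s^{-1/2}=\sqrt{1+\theta}+\sqrt\theta$. From \eqref{eqn:segment} we have $\sqrt s\,\delta\le\sqrt\theta\,(\|\hat x-x\|+s\delta)$, that is, $s\sqrt{1+\theta}\,\delta\le\sqrt\theta\,\|\hat x-x\|$. Since $s^{-1}=1+2\theta+2\sqrt{\theta(1+\theta)}$, it follows that
$$\|\bar x-x\|\le\|\hat x-x\|+\delta\le(1+2\theta)\Big(1+\sqrt{\tfrac\theta{1+\theta}}\Big)\|\hat x-x\|.$$
Finally, $\|\bar x-x\|=t\|\G_t(x)\|$, while $\|\hat x-x\|=\frac t{1+\theta}\|\nabla F_\nu(x)\|$ by \eqref{eqn:envgrad}.
\end{proof}

\section{Inexact analysis under a mixed error criterion}\label{sec:outer}
From now on we fix an accuracy $\ve>0$ and a point $x_0\in\dom g$ with $\Delta=F(x_0)-\inf F<\infty$, and we set
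$$N:=1+\big\lfloor8\mu\Delta/\ve^2\big\rfloor.$$
Absolute errors in the subproblems are analyzed in \cite[Section 5.1]{DP}. Errors relative to $\|S(x)-x\|^2$ are analyzed in \cite[Section 6.2]{DP}, following an idea of \cite{LMH}. We use the same descent argument but allow both errors at once, which is what admits a slow inner method. The expectations below matter only in Section~\ref{sec:sum}, where all random variables take finitely many values.

\begin{defn}[$\ve$-step]
A possibly random point $x^+$ is an {\em $\ve$-step from} $x\in\dom g$ if
\begin{equation}\label{eqn:step}
\E\,P(x^+;x)\le P(S(x);x)+\frac\mu8\|S(x)-x\|^2+\frac{\ve^2}{4\mu}.
\end{equation}
\end{defn}

\begin{lemma}[Outer telescoping]\label{lem:outer}
Every $\ve$-step $x^+$ from $x$ satisfies
\begin{equation}\label{eqn:descent}
3\|\G(x)\|^2\le8\mu\big(F(x)-\E\,F(x^+)\big)+2\ve^2.
\end{equation}
Consequently, if each $x_{k+1}$ is an $\ve$-step from $x_k$, conditionally on $x_k$, then
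$$\frac1N\sum_{k=0}^{N-1}\E\|\G(x_k)\|^2\le\ve^2.$$
\end{lemma}
\begin{proof}
Lemma~\ref{lem:model} gives $F(x^+)\le P(x^+;x)$. Since $P(x;x)=F(x)$, inequality \eqref{eqn:growth} gives $P(S(x);x)\le F(x)-\frac\mu2\|S(x)-x\|^2$. Inserting both in \eqref{eqn:step} proves \eqref{eqn:descent}. Summing over $k$, we get $3\sum_{k<N}\E\|\G(x_k)\|^2\le8\mu\Delta+2N\ve^2\le3N\ve^2$.
\end{proof}

\section{Overall complexity}\label{sec:total}
It remains to compute an $\ve$-step in $\mathcal O(1/\ve)$ basic operations.

\subsection{Interlude: a primal-dual iteration for the subproblem}\label{sec:inner}
Fix $x\in\dom g$ and write $P(z;x)=\psi(z)+h(\ell(z))$, where
$$A:=\nabla c(x),\qquad\ell(z):=c(x)+A(z-x),\qquad\psi(z):=g(z)+\tfrac\mu2\|z-x\|^2.$$
A proximal map of $\psi$ costs one proximal map of $g$, because $\prox_{\tau\psi}(u)=\prox_{\frac{\tau}{1+\tau\mu}g}\big(\frac{u+\tau\mu x}{1+\tau\mu}\big)$. Algorithm~\ref{alg:pd} is the basic method of \cite{CP}, arranged as in \cite[(2.1)]{ACW} and written without conjugates. If the vector $A^*w_j$ is kept up to date by adding $A^*r_j$, each iteration takes four basic operations.

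\begin{algorithm}[ht]
{\bf Initialize:} Given $x$, a step $\tau>0$, an integer $K\ge1$, and a positive $B\ge\|A\|_{\rm op}$, set $\lambda=\tau B^2$, $p_0=x$, $w_0=0$.\\
{\bf Step j:} ($0\le j<K$) Compute
\begin{align*}
z_j&=\prox_{\tau\psi}(p_j-\tau A^*w_j),\\
y_j&=\prox_{\lambda h}(\ell(z_j)+\lambda w_j),& r_j&=\lambda^{-1}(\ell(z_j)-y_j),\\
w_{j+1}&=w_j+r_j,& p_{j+1}&=z_j-\tau A^*r_j.
\end{align*}
{\bf Return} $x^+=\frac1K\sum_{j<K}z_j$.
\caption{Constant-step primal-dual iteration}\label{alg:pd}
\end{algorithm}

\begin{lemma}[Inner telescoping]\label{lem:inner}
For every $z\in\dom g$, the output of Algorithm~\ref{alg:pd} satisfies
$$P(x^+;x)\le P(z;x)+\frac{\|z-x\|^2}{2\tau K}+\frac{\tau L^2B^2}{2K}.$$
\end{lemma}
\begin{proof}
By \eqref{eqn:prox}, the two proximal steps provide the subgradients
$$\tau^{-1}(p_j-p_{j+1})-A^*w_{j+1}\in\partial\psi(z_j)\qquad\text{and}\qquad w_{j+1}\in\partial h(y_j).$$
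Add the corresponding subgradient inequalities, evaluated at $z$ and at $\ell(z)$. Since $y_j-\ell(z)=A(z_j-z)-\lambda r_j$, the terms containing $A$ cancel, and we are left with
\begin{equation}\label{eqn:D}
\psi(z_j)+h(y_j)-P(z;x)\le D_j:=\tfrac1\tau\ip{p_j-p_{j+1},z_j-z}-\lambda\ip{w_{j+1},w_{j+1}-w_j}.
\end{equation}
Put $V_j:=\frac1{2\tau}\|p_j-z\|^2+\frac\lambda2\|w_j\|^2$. Expanding the squares verifies the identity
\begin{equation}\label{eqn:identity}
D_j=V_j-V_{j+1}+\tfrac1{2\tau}\|p_{j+1}-z_j\|^2-\tfrac\lambda2\|w_{j+1}-w_j\|^2-\tfrac1{2\tau}\|p_j-z_j\|^2.
\end{equation}
As $\|p_{j+1}-z_j\|\le\tau B\|w_{j+1}-w_j\|$ and $\lambda=\tau B^2$, we have $D_j\le V_j-V_{j+1}$. Sum \eqref{eqn:D} over $j$ and set $\bar y:=\frac1K\sum_{j<K}y_j$. Convexity of $\psi$ and $h$ then gives
$$K\big(\psi(x^+)+h(\bar y)-P(z;x)\big)\le V_0-V_K\le\tfrac1{2\tau}\|z-x\|^2-\tfrac\lambda2\|w_K\|^2.$$
Finally, $K(\ell(x^+)-\bar y)=\lambda\sum_{j<K}r_j=\lambda w_K$. Because $h$ is $L$-Lipschitz, we conclude
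\[
K\big(P(x^+;x)-P(z;x)\big)\le\tfrac1{2\tau}\|z-x\|^2+\lambda\big(L\|w_K\|-\tfrac12\|w_K\|^2\big)\le\tfrac1{2\tau}\|z-x\|^2+\tfrac{\lambda L^2}2.\qedhere
\]
\end{proof}

\subsection{Total cost}
The main theorem follows by choosing the step $\tau$.

\begin{theorem}[Efficiency for the composite class]\label{thm:main}
For each $k\ge0$, take a positive number $B_k\ge\|\nabla c(x_k)\|_{\rm op}$, and let $x_{k+1}$ be the output of Algorithm~\ref{alg:pd} with
$$x=x_k,\qquad B=B_k,\qquad K=\lceil3LB_k/\ve\rceil,\qquad\tau=4/(\mu K).$$
Then $\min_{k<N}\|\G(x_k)\|\le\ve$. If $B_k\le\|\nabla c\|$ for all $k<N$, these $N$ steps take at most
\begin{equation}\label{eqn:count}
\left(1+\frac{8L\beta\Delta}{\ve^2}\right)\left(5+\frac{12L\|\nabla c\|}{\ve}\right)
\end{equation}
basic operations.
\end{theorem}
\begin{proof}
We have $\frac1{2\tau K}=\frac\mu8$ and $\frac{\tau L^2B^2}{2K}=\frac{2L^2B^2}{\mu K^2}\le\frac{\ve^2}{4\mu}$. Lemma~\ref{lem:inner} with $z=S(x_k)$ thus shows that $x_{k+1}$ is an $\ve$-step from $x_k$, and Lemma~\ref{lem:outer} applies. Each step uses one evaluation of $c$ and $4K$ other basic operations.
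\end{proof}

For $\ve\le\min\{L\|\nabla c\|,\sqrt{\mu\Delta}\}$, the count \eqref{eqn:count} is
$$\boxed{\mathcal O\left(\frac{L^2\beta\|\nabla c\|\cdot(F(x_0)-\inf F)}{\ve^3}\right)}$$
and \eqref{eqn:DP} is proved. The domain of $g$ may be unbounded, the Jacobian is controlled only at the iterates, and the method does not use $\Delta$. We add two remarks, neither of which is needed for the proof.

\begin{remark}[Termination]
A good iterate can be recognized during the run. Some $k<N$ satisfies $F(x_k)-F(x_{k+1})\le\ve^2/(8\mu)$, since otherwise $F$ would fall by more than $\Delta$. By \eqref{eqn:descent}, any such $k$ has $\|\G(x_k)\|\le\ve$.

Step lengths can be used in place of function values. From \eqref{eqn:growth} and \eqref{eqn:step} we get $\mu\|x_{k+1}-S(x_k)\|\le\frac12\|\G(x_k)\|+\frac34\ve$, and so
$$\tfrac12\|\G(x_k)\|-\tfrac34\ve\le\mu\|x_{k+1}-x_k\|\le\tfrac32\|\G(x_k)\|+\tfrac34\ve.$$
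Hence the test $\mu\|x_{k+1}-x_k\|\le\frac94\ve$ is passed for some $k<N$, and it certifies $\|\G(x_k)\|\le6\ve$. To certify accuracy $\ve$, run the method with $\ve/6$.
\end{remark}

\begin{remark}[The smoothing scheme]
Lemma~\ref{lem:outer} also covers the smoothing scheme of \cite{DP} with primal subsolves. Let $f$ be convex with $L_f$-Lipschitz gradient. Then $K$ iterations of the fast-gradient method \cite[Section 4]{nest}, started at $x$, give a point $x^+$ with
$$(f+\psi)(x^+)\le(f+\psi)(z)+L_f\|z-x\|^2/K^2\qquad\text{for all }z.$$
As in \cite{DP}, take $f=h_\eta\circ\ell$ with $\eta=\ve^2/(2L^2\mu)$. The envelope $h_\eta$ has an $\eta^{-1}$-Lipschitz gradient and satisfies $0\le h-h_\eta\le L^2\eta/2=\ve^2/(4\mu)$. With $L_f=B^2/\eta$, the point $x^+$ is therefore an $\ve$-step for the original problem once $K\ge4LB/\ve$. So this scheme also attains the boxed bound, and its analysis needs neither a linear rate nor a comparison of prox-gradients.
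\end{remark}

\section{Finite sum problems}\label{sec:sum}
We now turn to the problem
$$\min_x~F(x):=g(x)+\frac1m\sum_{i=1}^mh_i(c_i(x)).$$
Following \cite[Section 7]{DP}, we assume that each $h_i\colon\R\to\R$ is convex and $L$-Lipschitz, that each $c_i\colon\R^d\to\R$ has a $\beta$-Lipschitz gradient, and that we know a number $B>0$ with $\|\nabla c_i(x)\|\le B$ for all $i$ and all $x\in\dom g$. A basic operation is now one evaluation of $c_i(x)$, $\nabla c_i(x)$, or $\ip{\nabla c_i(x),v}$, or one proximal map of $h_i$ or $g$.

Superscripts will denote coordinates. Put $h(y):=\frac1m\sum_ih_i(y^i)$ and $c:=(c_1,\dots,c_m)$. By the Cauchy--Schwarz inequality, $h$ is $L/\sqrt m$-Lipschitz and $\nabla c$ is $\beta\sqrt m$-Lipschitz. Lemma~\ref{lem:outer} therefore applies with $\mu=L\beta$, and only the inner loop has to change.

\subsection{Interlude: sampling one coordinate}
Define $A$, $\ell=(\ell_1,\dots,\ell_m)$, and $\psi$ as in Section~\ref{sec:inner}, and let $e_i$ be the $i$th coordinate vector. Algorithm~\ref{alg:rand} is the method PURE-CD of \cite{AFC}, in the dense form \cite[Algorithm 1]{ACW}. If $A^*w_j$ is kept up to date by adding $r_j^i\nabla c_i(x)$, each iteration takes five basic operations. Since $w_0=0$, no initial pass over the data is needed.

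\begin{algorithm}[ht]
{\bf Initialize:} Given $x$, a step $\tau>0$, and an integer $K\ge1$, set $\lambda=2\tau B^2$, $p_0=x$, $w_0=0$.\\
{\bf Step j:} ($0\le j<K$) Draw $i\in\{1,\dots,m\}$ uniformly and independently, and compute
\begin{align*}
z_j&=\prox_{\tau\psi}\big(p_j-\tfrac\tau mA^*w_j\big),\\
y_j^i&=\prox_{\lambda h_i}(\ell_i(z_j)+\lambda w_j^i),& r_j^i&=\lambda^{-1}(\ell_i(z_j)-y_j^i),\\
w_{j+1}&=w_j+r_j^ie_i,& p_{j+1}&=z_j-\tau r_j^i\nabla c_i(x).
\end{align*}
{\bf Return} $x^+=\frac1K\sum_{j<K}z_j$.
\caption{Randomized primal-dual iteration}\label{alg:rand}
\end{algorithm}

Rates of order $1/K$ for this method appear in \cite{AFC,ACW}, and we borrow from there the device of analyzing the update of all coordinates at once. The estimate we need follows from the proof of Lemma~\ref{lem:inner}.

\begin{lemma}[Inner telescoping in expectation]\label{lem:rand}
For every fixed $z\in\dom g$, the output of Algorithm~\ref{alg:rand} satisfies
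$$\E\,P(x^+;x)\le P(z;x)+\frac{\|z-x\|^2}{2\tau K}+\frac{3\tau mL^2B^2}{K}.$$
\end{lemma}
\begin{proof}
Define $y_j^i$ and $r_j^i$ by the formulas of the algorithm for {\em every} $i$, drawn or not. Let $\E_j$ denote expectation conditioned on the draws before step $j$; these draws determine $p_j,w_j,z_j,y_j,r_j$. With $d_j:=w_{j+1}-w_j$ and $u_j:=(w_j+r_j)/m$, we have
$$\E_jd_j=\tfrac1mr_j,\qquad\E_jp_{j+1}=z_j-\tfrac\tau mA^*r_j,\qquad\E_j\ip{w_{j+1},d_j}=\ip{u_j,r_j}.$$
Hence \eqref{eqn:prox} gives $\tau^{-1}\E_j(p_j-p_{j+1})-A^*u_j\in\partial\psi(z_j)$ and $u_j\in\partial h(y_j)$. Define $D_j$, $V_j$, and $\bar y$ as in Lemma~\ref{lem:inner}. Adding the two subgradient inequalities as before, we find
$$\psi(z_j)+h(y_j)-P(z;x)\le\E_jD_j\le\E_j\big[V_j-V_{j+1}-\tfrac\lambda4\|d_j\|^2\big].$$
The second inequality uses \eqref{eqn:identity}, the bound $\|p_{j+1}-z_j\|\le\tau B\|d_j\|$, and $\lambda=2\tau B^2$.

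The sum $M:=\sum_{j<K}(d_j-\E_jd_j)$ has orthogonal increments, so $\E\|M\|^2\le\sum_{j<K}\E\|d_j\|^2$. Summing over $j$ and using convexity therefore gives
$$K\,\E\big[\psi(x^+)+h(\bar y)-P(z;x)\big]\le\tfrac1{2\tau}\|z-x\|^2-\lambda\,\E\big[\tfrac12\|w_K\|^2+\tfrac14\|M\|^2\big].$$
This time $K(\ell(x^+)-\bar y)=\lambda\sum_{j<K}r_j=\lambda m(w_K-M)$. Since $h$ is $L/\sqrt m$-Lipschitz,
$$K\big(h(\ell(x^+))-h(\bar y)\big)\le\lambda L\sqrt m\,\big(\|w_K\|+\|M\|\big)\le\lambda\big(\tfrac12\|w_K\|^2+\tfrac14\|M\|^2+\tfrac32mL^2\big).$$
Take expectations, add the last two displays, and divide by $K$.
\end{proof}

\subsection{Total cost}

\begin{theorem}[Efficiency for finite sums]\label{thm:sum}
For each $k\ge0$, let $x_{k+1}$ be the output of Algorithm~\ref{alg:rand} with
$$x=x_k,\qquad K=\lceil7\sqrt m\,LB/\ve\rceil,\qquad\tau=4/(\mu K).$$
Then a point $\tilde x$ drawn uniformly from $x_0,\dots,x_{N-1}$ satisfies $\E\|\G(\tilde x)\|^2\le\ve^2$, and the number of basic operations is at most
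$$5\left(1+\frac{8L\beta\Delta}{\ve^2}\right)\left(1+\frac{7\sqrt m\,LB}{\ve}\right).$$
\end{theorem}
\begin{proof}
We have $\frac1{2\tau K}=\frac\mu8$ and $\frac{3\tau mL^2B^2}{K}=\frac{12mL^2B^2}{\mu K^2}\le\frac{\ve^2}{4\mu}$. Conditionally on $x_k$, Lemma~\ref{lem:rand} with $z=S(x_k)$ shows that $x_{k+1}$ is an $\ve$-step from $x_k$. Lemma~\ref{lem:outer} gives the first claim, and the cost is at most $5NK$.
\end{proof}

For $\ve\le\min\{\sqrt m\,LB,\sqrt{\mu\Delta}\}$, the cost is
$$\boxed{\mathcal O\left(\frac{\sqrt m\cdot L^2\beta B\cdot(F(x_0)-\inf F)}{\ve^3}\right)}.$$
To compare, put $\kappa:=LB/\ve$. The sharpest bound for nonsmooth $h_i$ in \cite[Section 7]{DP} is of order $\frac{\mu\Delta}{\ve^2}\big(m+\kappa\min\{\sqrt m,\kappa\}\big)\log\kappa$. It follows from the boxed estimate, because $\kappa\sqrt m\le m+\kappa\min\{\sqrt m,\kappa\}$.

\end{document}
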